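# MINIMAX ESTIMATION OF SHARP CHANGES OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

We study how accurately a singularity can be located in Gaussian white noise when there is no model for its shape. The signal is a function of $d$ variables which is irregular of order $\alpha>0$, in mean square, on a set $S$ and smooth off $S$. It may oscillate faster and faster near $S$, at a speed measured by an exponent $b\ge0$. The set $S$ is a point or an $m$-dimensional graph of Hölder smoothness $\beta>1$. For cusps ($b=0$) and chirps ($b>0$) we find the minimax rate, with its exact logarithmic factor, in every dimension. Its exponent is $1/\kappa$, where $\kappa=2\alpha+d+db/2-m(1-1/\beta)/2$. If $b>0$ is only an upper bound on the oscillation, the rate is polynomially slower. We find it exactly when $\beta>m/(d-m)$, which always holds for $d\le2$. For the remaining $\beta$ we find it up to logarithms when the signal is smooth enough off $S$. The lower bounds require the two constants defining the class to be sufficiently far apart. Their proof also gives the exact rate for detecting a thin tube around an unknown smooth graph when $\beta\ne m/(d-m)$.

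*Key words and phrases.* Change point, chirp, cusp, edge, local nondeterminism, minimax estimation, singular support.

## 1. Introduction

The location of a singularity is a classical target of nonparametric estimation. Korostelev (1987) treated jumps, Müller (1992) jumps in a derivative and Wang (1995) cusps. For edges in images, see Korostelev and Tsybakov (1993) and Donoho (1999). Raimondo (1998) asked the general question: how well can one locate a point at which an otherwise smooth signal is irregular of order $\alpha$ in a Hölder sense? He announced the minimax rate $n^{-1/(1+2\alpha)}$, and he observed that oscillations near the point are an obstacle for wavelet methods.

Goldenshluger, Tsybakov and Zeevi (2006) showed that his lower bound is incorrect. For an integer $\alpha\ge1$, a jump in an otherwise Lipschitz derivative of order $\alpha$ can be located at the faster rate $n^{-2/(2\alpha+3)}$ found by Neumann (1997). The theory which followed, in particular Goldenshluger, Juditsky, Tsybakov and Zeevi (2008), concerns a singularity of known shape added to a smoother nuisance. The shape is also known in the parametric theory surveyed by Dachian, Kordzakhia, Kutoyants and Novikov (2018). As far as we know, no minimax rate has been established for oscillating singularities of unknown shape, or for singular curves whose profile is unknown and varies along the curve.

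This paper treats the question without a model for the shape, in any dimension. For a singularity of order $\alpha$ and oscillation exponent $b$, carried by a point or an $m$-dimensional graph of smoothness $\beta>1$ and observed in white noise, the minimax rate is

$$n^{-1/\kappa}\quad(m=0),\qquad \big(\sqrt{\log n}/n\big)^{1/\kappa}\quad(m\ge1),$$

where

$$\kappa=2\alpha+d+\frac{db}{2}-\frac m2\Big(1-\frac1\beta\Big).\tag{1}$$

For $d=1$ and $b=0$ this is Raimondo's rate, which is therefore correct for our class of cusps of unknown shape. Oscillation slows the rate, and smoothness of the singular set improves it. We also treat the larger class in which oscillation is allowed but not required. There a second family of rates appears, with an elbow at $\beta=m/(d-m)$. Theorem 2.4 gives the statements and their conditions.

The proof has two parts. (a) We construct a lower confidence bound for the local Hölder constant of the signal along a candidate set, and maximize it. (b) We hide a random smooth surface in a band where the signal is already irregular at all coarse scales. The main step is an exponential moment bound for the near intersection of two such surfaces.

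Several ingredients come from elsewhere. Quadratic tests and random signs are due to Ingster (1993), and Cai and Yuan (2014) scan with quadratic statistics for segments of unknown shape. Scans along curves were developed by Arias-Castro, Donoho and Huo (2006). Arias-Castro, Candès, Helgason and Zeitouni (2008) obtained lower bounds from the unpredictable paths of Benjamini, Pemantle and Peres (1998). The closest work to part (b) is that of Arias-Castro, Candès and Durand (2011). They found the detection rate for tubes around smooth curves up to a logarithmic factor, and left the lower bound for surfaces open. In the white noise version of their problem, we obtain the exact rate for curves and surfaces whenever $\beta\neq m/(d-m)$.

*Summary.* Section 2 defines the problem and states the main theorem. Section 3 constructs a test function for local regularity. Estimators and lower bounds are given in Section 4. Section 5 contains examples and the application to detection. Proofs are in the Appendix.

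## 2. The sharp change problem without a shape

Throughout, $|\cdot|$ is the maximum norm on vectors and $Q(x,h)$ is the cube with centre $x$ and half-side $h$. Signals have period one in each variable. A dyadic number is an integer power of 2, and a dyadic cube of side $w$ is a half-open cell of the grid of dyadic mesh $w$. The letters $c,C$ denote positive constants which depend only on the parameters of the class and may change at each occurrence.

**DEFINITION 2.1.** Let $0\le m<d$, $k=d-m$, $\beta>1$ and $A>0$. We denote by $\Sigma$ the set of periodic $A$-Lipschitz maps $\varphi:\mathbb R^m\to[1/4,3/4]^k$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $A$. For $\varphi\in\Sigma$ put

$$S=\{(u,\varphi(u)):u\in\mathbb R^m\}+\mathbb Z^d,\qquad \rho(x)=\operatorname{dist}(x,S).$$

When $m=0$, $\varphi$ is a point $\theta\in[1/4,3/4]^d$, and $\beta,A$ are fixed arbitrarily.

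We measure regularity in mean square, as in Calderón and Zygmund (1961). Given $s>0$, let $\mathcal P$ be the space of polynomials of degree at most $N=\lceil s\rceil-1$, and put

$$\omega_f(x,h)^2=\min_{p\in\mathcal P}\,(2h)^{-d}\int_{Q(x,h)}(f-p)^2 .$$

**DEFINITION 2.2.** Let $0<\alpha<s$, $b\ge0$, $0<K<L$ and $\gamma=s(1+b)-\alpha$. A locally square integrable periodic function $f$ belongs to $\mathcal F$ if the following hold for some $\varphi\in\Sigma$.

(i) $Kh^\alpha\le\omega_f(x,h)\le Lh^\alpha$ for $x\in S$ and $0<h\le1/8$.

(ii) $\omega_f(x,h)\le Lh^s\rho(x)^{-\gamma}$ for $x\notin S$ and $0<h\le\rho(x)/2$.

For $b>0$, the class $\mathcal C$ of *chirps* consists of those $f\in\mathcal F$ which also satisfy

(iii) $(2h)^{-d}\int_{Q(x,h)}\omega_f(y,h^{1+b})^2\,dy\ge K^2h^{2\alpha}$ for $x\in S$ and $0<h\le1/8$.

For $b=0$ we put $\mathcal C=\mathcal F$ and speak of *cusps*.

The bound in (ii) equals $L\rho^\alpha(h/\rho^{1+b})^s$. It allows oscillations of amplitude $\rho^\alpha$ and wavelength $\rho^{1+b}$ at distance $\rho$ from $S$, and (iii) says that they are present. Conditions of this kind are standard in the analysis of singularities [Jaffard and Meyer (1996)]. No sign or phase is prescribed. Since $\omega_f(x,h)=o(h^\alpha)$ off $S$, the function $f$ determines $\varphi$.

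**DEFINITION 2.3.** We observe

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in\mathbb R^d/\mathbb Z^d,\tag{2}$$

where $W$ is Gaussian white noise, and we write $Y(g)=\int g\,dY$. The minimax risk over a class $\mathcal G\subset\mathcal F$ is

$$R_n(\mathcal G)=\inf_{\hat\varphi}\sup_{f\in\mathcal G}\mathbb E_f\|\hat\varphi-\varphi\|_\infty .$$

On $\Sigma$, this loss is equivalent to the Hausdorff distance between graphs. With $\kappa$ as in (1), put

$$\nu=\frac{s-\alpha}{\gamma},\qquad \Delta=\frac m\beta-k,\qquad \kappa'=\kappa-\frac{(1-\nu)\Delta}{2}.$$

**THEOREM 2.4.** *Suppose that $L/K$ exceeds a constant depending only on $d,m,\alpha,s,b,A$. The following hold as $n\to\infty$.*

(A) *For every $b\ge0$,*

$$R_n(\mathcal C)\asymp\begin{cases}n^{-1/\kappa},&m=0,\\ (\sqrt{\log n}/n)^{1/\kappa},&m\ge1.\end{cases}$$

(B) *If $b>0$ and $\Delta<0$, then*

$$R_n(\mathcal F)\asymp\begin{cases}(\sqrt{\log n}/n)^{\nu/\kappa},&m=0,\\ n^{-\nu/\kappa},&m\ge1.\end{cases}$$

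(C) *Let $b>0$. Suppose that $\Delta=0$, or that $\Delta>0$ and $\gamma\ge\max(k/2,\,s\Delta/d)$. Then*

$$(\log n)^{-C}n^{-\nu/\kappa'}\le R_n(\mathcal F)\le(\log n)^{C}n^{-\nu/\kappa'} .$$

**REMARK 2.5.** Points and curves always have $\Delta<0$, so parts (A) and (B) settle all cases with $d\le2$. The condition on $\gamma$ in (C) holds for all large $s$. When it fails, the lower bound in (C) remains valid, but we do not determine the rate. We also leave the exact logarithmic factors in (C) open.

**REMARK 2.6.** Let $b=0$ and $m\ge1$, and let $r_n$ be the rate in (A). Every wavelet coefficient of $f$ at scale $r_n$ is $O(r_n^{\alpha+d/2})$. By (1), this is smaller than the noise level $n^{-1/2}$ by a power of $n$. A smooth singular set can thus be traced at a resolution where each single coefficient is lost in the noise.

## 3. Testing local regularity

Raimondo characterized the change point as the maximum of a test function. We keep this principle, and ask for a test function which (a) is small far from $S$, (b) is large along $S$, whatever the shape of $f$, and (c) involves finitely many coefficients. Since signs are unknown, we use local energies.

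Put $A_1=4(A+1)$, and let $\bar h$ be the largest dyadic number not exceeding $1/(16A_1)$. A *window* $B=(U,\psi,h,\ell,\lambda)$ consists of a dyadic cube $U\subset[0,1)^m$ of side $w$, an $A$-Lipschitz map $\psi:\mathbb R^m\to\mathbb R^k$, and dyadic numbers $\lambda\le\ell\le h\le\min(\bar h,w)$. It examines wavelengths between $\lambda$ and $\ell$ in a tube of thickness $h$ and length $w$. We also write $B$ for the set of lattice points

$$\{(u,v)\in\ell\mathbb Z^d:\ u\in U,\ |v-\psi(u)|\le A_1h\}.$$

Its cardinality satisfies $|B|\ell^d\le Ch^kw^m$. When $m=0$, $U$ is a single point and $w$ is only a label.

Let $\Pi_\lambda$ be the orthogonal projection onto functions that agree with an element of $\mathcal P$ on each dyadic cube of side $\lambda$. For $y\in B$, let $P_y$ be the projection onto those functions of this type which vanish outside $Q(y,2\ell)$ and are orthogonal to $\mathcal P$ on that cube. Then

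$$\|P_yf\|^2=(4\ell)^d\omega_f(y,2\ell)^2-\int_{Q(y,2\ell)}(f-\Pi_\lambda f)^2.\tag{3}$$

The *energy* and *dimension* of the window are

$$e(B)=\sum_{y\in B}\|P_yf\|^2,\qquad D(B)=\sum_{y\in B}\operatorname{rank}P_y\le Ch^kw^m\lambda^{-d}.$$

Our test function is $e(B)/(|B|\ell^{2s+d})$, which measures the square of a local Hölder constant.

**PROPOSITION 3.1.** *Let $f\in\mathcal F$ and $a=0$, or let $f\in\mathcal C$ and $a=b$. There are constants $c_1,c_2>0$ and $\eta\in(0,1)$ with the following properties.*

(i) *For every window, $e(B)\le c_1|B|\ell^{2s+d}\big(\min_{y\in B}\rho(y)\big)^{-2\gamma}$.*

(ii) *Suppose that $|\psi-\varphi|\le h$ on $U$, $w\ge8h$, $h^{1+a}\le\ell<2h^{1+a}$ and $\lambda\le(\eta h)^{1+b}$. Then $e(B)\ge c_2h^{2\alpha+k}w^m$.*

## 4. Noise effect

Let $(g_{y,i})_i$ be an orthonormal basis of the range of $P_y$. An unbiased estimate of $e(B)$ is

$$\hat e(B)=\sum_{y\in B}\sum_i\big(Y(g_{y,i})^2-n^{-1}\big).$$

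Put $\pi(B,x)=6\cdot4^d\big(\sqrt{D(B)x}+x\big)/n$. We show in the Appendix that, for $x>0$,

$$\mathbb P_f\big(|\hat e(B)-e(B)|>e(B)/2+\pi(B,x)\big)\le4e^{-x}.\tag{4}$$

### 4.1. Upper bound and estimator

Let $\mathcal N(U,h)\subset\Sigma$ be a smallest $h$-net of $\Sigma$ for the supremum norm on $U$. Call a window *admissible* if $\psi\in\mathcal N(U,h)$, $h\le w^\beta$ and $\lambda\ge2^{-n}$. There are finitely many admissible windows. For each of them put

$$x_B=\log\big(n|\mathcal N(U,h)|\lambda^{-d}\big),\qquad \pi_B=\pi(B,x_B),\qquad T(B)=\frac{\hat e(B)-\pi_B}{|B|\ell^{2s+d}}.$$

We say that $B$ *fits* $\varphi'\in\Sigma$ if $|\psi-\varphi'|\le h$ on $U$.

**STEP 1 (Preliminary estimators).** For each dyadic $w\in[1/n,1]$, let $\hat\varphi_w$ maximize

$$T_w(\varphi')=\min_U\ \max\{T(B):\ B\text{ is admissible, has base }U\text{ and fits }\varphi'\}$$

over $\varphi'\in\Sigma$. The minimum is over the dyadic cubes $U$ of side $w$.

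**STEP 2 (Choice of length).** We use the rule of Lepski (1990). Let $C_0=C_0(m,\beta,A)$ be the constant of Lemma A.1. Let $\hat w$ be the smallest dyadic $w\in[1/n,1]$ such that

$$\|\hat\varphi_w-\hat\varphi_{w'}\|_\infty\le2C_0w'^\beta\quad\text{for all dyadic }w'\in[w,1].$$

The estimator is $\varphi_n^*=\hat\varphi_{\hat w}$.

*Zooming on a point.* For $m=0$ and the class $\mathcal C$, a global search costs a logarithm. We avoid it by following the singularity across scales, in the spirit of Mallat and Hwang (1992) and of Raimondo's second step.

For dyadic $h\le\bar h$ and $z\in h\mathbb Z^d$, let $B_{z,h}$ be the window with $\psi=z$, $w=1$, $\ell\in[h^{1+b},2h^{1+b})$ and $\lambda$ the largest dyadic number not exceeding $(\eta h)^{1+b}$. By Proposition 3.1 there is a constant $C_1\ge1/\bar h$ such that

$$e(B_{z,h})\ge c_2h^{2\alpha+d}\ \text{ if }\rho(z)\le h,\qquad e(B_{z,h})\le\frac{c_2}{12}h^{2\alpha+d}\ \text{ if }\rho(z)\ge C_1h.\tag{5}$$

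Say that $z$ is *marked at scale $h$* if $\hat e(B_{z,h})\ge c_2h^{2\alpha+d}/4$. Start from any point. For $h=\bar h,\bar h/2,\dots$, as long as $h\ge1/n$, move to a point marked at scale $h$ within distance $3C_1h$ of the current point, if there is one. Let $\theta_n^*$ be a point of $\Sigma$ nearest, modulo one, to the last position.

**THEOREM 4.1.** *The upper bounds of Theorem 2.4 hold without any condition on $L/K$. In part* (A) *with $m=0$ they are attained by $\theta_n^*$. In all other cases they are attained by $\varphi_n^*$.*

**REMARK 4.2 (Tuning).** The estimator $\varphi_n^*$ uses $m,s,\beta$ and $A$. It does not use $\alpha,b,K,L$, and it is the same for $\mathcal F$ and $\mathcal C$. The estimator $\theta_n^*$ uses the constants of the class. We make no claim about the computational cost of Step 1.

### 4.2. Lower bound

For the class $\mathcal C$ it is enough to move a small piece of $S$ and to give random signs to the wavelet coefficients that move with it.

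The class $\mathcal F$ contains harder signals. Condition (ii) allows $f$ to be irregular of order $\alpha$, down to a scale $h$, throughout a band of width $h^\nu\gg h$. Only the scales below $h$ then show where $S$ lies inside the band. At the critical value of $h$, two fixed positions of a curve or surface would be easy to tell apart. We therefore make $S$ random, in such a way that two independent copies are rarely close.

**PROPOSITION 4.3.** *Let $m\ge1$ and $c_0>0$. Let $w_0\le1/4$ be dyadic, $M=w_0^{-m}$ and $0<h\le w_0^\beta$. Put*

$$V=\begin{cases}h^{m/\beta},&\Delta<0,\\ h^k\log^{k+1}(1/h),&\Delta=0,\\ h^kw_0^{\beta\Delta},&\Delta>0.\end{cases}$$

*There is a random periodic map $\zeta:\mathbb R^m\to\mathbb R^k$, with $\|\zeta\|_\infty\le c_0w_0^\beta/4$ and with Lipschitz and $\beta$-Hölder constants at most $A/2$, which has the following property. For every measurable $g$ and $0\le\vartheta<1/(C_2V)$,*

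$$\mathbb E\exp\big(\vartheta\,\mathrm{Leb}\{u\in[0,1]^m:|\zeta(u)-g(u)|\le h\}\big)\le(1-C_2\vartheta V)^{-M}.\tag{6}$$

*The constant $C_2$ depends only on $m,k,\beta,A,c_0$.*

The proof adapts the method of local nondeterminism, introduced by Berman (1973) for Gaussian local times, to a series with bounded coefficients. The three forms of $V$ produce the elbow in Theorem 2.4.

**THEOREM 4.4.** *If $L/K$ exceeds a constant depending only on $d,m,\alpha,s,b,A$, the lower bounds of Theorem 2.4 hold. The one in part* (C) *holds for all $\Delta\ge0$, with no condition on $\gamma$.*

Theorems 4.1 and 4.4 together give Theorem 2.4.

## 5. Examples

*Signals.* Let $d=1$. After a smooth cutoff, $(x-\theta)_+^\alpha$ is a cusp and $|x-\theta|^\alpha\sin(|x-\theta|^{-b})$ is a chirp, for suitable $K$ and $L$. The rates over the corresponding classes are $n^{-1/(1+2\alpha)}$ and $n^{-1/(1+2\alpha+b/2)}$. For $\alpha=b=1$ they are $n^{-1/3}$ and $n^{-2/7}$. If the same oscillation is only allowed, and $s=2$, the rate falls to $(\sqrt{\log n}/n)^{2/21}$.

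*Images.* Let $d=2$, $\alpha=1$ and $b=0$. An isolated singular point can be located at the rate $n^{-1/4}$. A whole singular curve with $\beta=2$ can be located, uniformly along its length, at the faster rate $(\sqrt{\log n}/n)^{4/15}$.

*Thin tubes.* Let $\mathcal T(\varphi,h)=\{(u,v):u\in[0,1)^m,\ |v-\varphi(u)|\le h\}$. In model (2), we test $f=0$ against

$$f=n^{-1/2}\Lambda\,(2h)^{-k/2}\,\mathbf 1_{\mathcal T(\varphi,h)}\quad\text{for some }\varphi\in\Sigma .$$

**THEOREM 5.1.** *Let $m\ge1$, $\Delta\ne0$ and $\Lambda_h=h^{-\min(m/\beta,\,k)/2}$. As $h\to0$, the minimax sum of the two error probabilities tends to zero if $\Lambda/\Lambda_h\to\infty$, and to one if $\Lambda/\Lambda_h\to0$.*

For $m=1$ and $\beta\ge2$, Proposition 3 of Arias-Castro, Candès and Durand (2011) gives the lower bound in a sensor network model. It loses the logarithm of the number of sensors to the power $3/2$. The scan statistic used for the upper bound when $\Delta<0$ is theirs.

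## APPENDIX

We use repeatedly that $h^d\omega_f(x,h)^2\le t^d\omega_f(y,t)^2$ whenever $Q(x,h)\subset Q(y,t)$. We also note that

$$2\kappa=4\alpha+k+m/\beta+d(1+b),\qquad 2\kappa'=4\alpha+2k+\nu\Delta+d(1+b).\tag{7}$$

In particular $\kappa>1$, and $\kappa'>1$ when $\Delta\ge0$.

**PROOF OF PROPOSITION 3.1.** (i) By (3), it suffices to show that $\omega_f(y,2\ell)\le C\ell^s\rho(y)^{-\gamma}$. If $\rho(y)\ge4\ell$, this is condition (ii) of Definition 2.2. Otherwise $Q(y,2\ell)\subset Q(x,6\ell)$ for some $x\in S$, and

$$\omega_f(y,2\ell)\le C\ell^\alpha\le C\ell^s\rho(y)^{\alpha-s}\le C\ell^s\rho(y)^{-\gamma}.$$

(ii) For $x\in S$,

$$\int_{Q(x,h)}\omega_f(z,h^{1+a})^2\,dz\ge ch^{2\alpha+d}.\tag{8}$$

If $a>0$, this is condition (iii). If $a=0$, it follows from condition (i), because $Q(z,h)\supset Q(x,h/2)$ for $z\in Q(x,h/2)$.

Choose at least $(w/4h)^m$ points $u_i\in U$, at distance at least $2h$ from each other and from the boundary of $U$. Put $x_i=(u_i,\varphi(u_i))$. The cubes $Q(x_i,h)$ have disjoint interiors. If $z$ lies in one of them, the nearest point $y$ of $\ell\mathbb Z^d$ belongs to $B$, and $Q(z,h^{1+a})\subset Q(y,2\ell)$. Hence $\omega_f(z,h^{1+a})^2\le4^d\omega_f(y,2\ell)^2$. Summing (8) over $i$ gives

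$$\sum_{y\in B}(4\ell)^d\omega_f(y,2\ell)^2\ge ch^{2\alpha+k}w^m.\tag{9}$$

We now bound the last term of (3). Let $\eta<1$ be dyadic, put $t=\eta h$, and let $Q$ be a dyadic cube of side $t$. If $\operatorname{dist}(Q,S)\le t$, then $Q\subset Q(x,2t)$ for some $x\in S$, and condition (i) gives

$$\int_Q(f-\Pi_\lambda f)^2\le Ct^{2\alpha+d}.\tag{10}$$

Otherwise, the centre $z$ of each dyadic subcube of side $\lambda$ satisfies $\omega_f(z,\lambda/2)\le L\lambda^st^{-\gamma}\le Lt^\alpha$, since $\lambda\le t^{1+b}$. So (10) holds again.

Almost every point lies in at most $4^d$ of the cubes $Q(y,2\ell)$, $y\in B$. The cubes $Q$ that meet them have total volume at most $Ch^kw^m$. Therefore

$$\sum_{y\in B}\int_{Q(y,2\ell)}(f-\Pi_\lambda f)^2\le C\eta^{2\alpha}h^{2\alpha+k}w^m,$$

with $C$ independent of $\eta$. For small $\eta$ this is at most half the right side of (9). $\square$

**PROOF OF (4).** The operator $P=\sum_{y\in B}P_y$ satisfies $0\le P\le4^dI$ and $\operatorname{tr}P=D(B)$. If $p_i$ are its eigenvalues, then

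$$\hat e(B)-e(B)=2n^{-1/2}W(Pf)+n^{-1}\sum_ip_i(X_i^2-1),$$

with independent standard normal $X_i$. Since $\|Pf\|^2\le4^de(B)$, with probability at least $1-2e^{-x}$ the first term is at most

$$2\sqrt{2\cdot4^de(B)x/n}\le e(B)/2+4^{d+1}x/n$$

in absolute value. By Lemma 1 of Laurent and Massart (2000), with probability at least $1-2e^{-x}$,

$$\Big|\sum p_i(X_i^2-1)\Big|\le2\Big(x\sum p_i^2\Big)^{1/2}+2x\max p_i .$$

We conclude with $\sum p_i^2\le4^dD(B)$. $\square$

**LEMMA A.1.** (i) *If $h\le\min(\bar h,w^\beta)$, then $\log|\mathcal N(U,h)|\le C\big(w^mh^{-m/\beta}+\log(1/h)\big)$.*

(ii) *There is $C_0=C_0(m,\beta,A)$ with the following property. Let $\varphi,\varphi'\in\Sigma$, and suppose that every dyadic cube of side $w$ contains a point where $|\varphi-\varphi'|\le(A_1+2)w^\beta$. Then $\|\varphi-\varphi'\|_\infty\le C_0w^\beta$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge1$.

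(i) The Taylor polynomials at the centre of $U$ form a bounded set of fixed dimension, which contributes $C\log(1/h)$. After rescaling $U$ to the unit cube, the remainders lie in $w^\beta$ times a fixed Hölder ball. The $\epsilon$-entropy of that ball is at most $C\epsilon^{-m/\beta}$ [Kolmogorov and Tikhomirov (1961)].

(ii) Consider a cube made of $q^m$ dyadic cubes of side $w$. On it, each component of $\varphi-\varphi'$ is within $C(qw)^\beta$ of a polynomial $p$ of degree less than $\beta$. By Markov's inequality for polynomials, $p$ varies by at most $(C/q)\sup|p|$ on each small cube. Fix $q$ so that $C/q\le1/2$. Then $\sup|p|\le2(A_1+2)w^\beta+2C(qw)^\beta$. $\square$

**LEMMA A.2.** *Let $1/n\le\delta=\delta_n\to0$ and $f\in\mathcal F$. Suppose that every dyadic cube $U$ with side $w\ge\delta^{1/\beta}$ is the base of an admissible window $B$ which fits $\varphi$ and satisfies*

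$$\pi_B\le e(B)/8,\qquad e(B)\ge c|B|\ell^{2s+d}\delta^{-2\gamma}.\tag{11}$$

*Then $\mathbb E_f\|\varphi_n^*-\varphi\|_\infty\le C\delta$ for large $n$, uniformly in $f$.*

*Proof.* Let $\Omega$ be the event that $|\hat e(B)-e(B)|\le e(B)/2+\pi_B$ for all admissible $B$. Given $\lambda=2^{-i}$, there are at most $(i+1)^3$ triples $(\ell,h,w)$, and at most $2^{im}$ cubes $U$ for each. By (4),

$$\mathbb P_f(\Omega^c)\le4n^{-1}\sum_i(i+1)^32^{-ik}\le C/n .$$

The loss is bounded by one, so it suffices to work on $\Omega$.

Let $w^\beta\ge\delta$. By (11), $T_w(\hat\varphi_w)\ge T_w(\varphi)\ge c\delta^{-2\gamma}$. On the other hand, Proposition 3.1(i) gives $T(B)\le\frac32c_1(\min_B\rho)^{-2\gamma}$ for every admissible $B$. So for each $U$ of side $w$ there is a point $y=(u,v)$ with

$$u\in U,\qquad\rho(y)\le C\delta,\qquad|v-\hat\varphi_w(u)|\le(A_1+1)w^\beta .$$

As $\varphi$ is Lipschitz, $|v-\varphi(u)|\le C_3\delta$ for some constant $C_3\ge1$.

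Let $w_*$ be the smallest dyadic number with $w_*^\beta\ge C_3\delta$. Lemma A.1(ii) gives $\|\hat\varphi_w-\varphi\|_\infty\le C_0w^\beta$ for all $w\ge w_*$. Hence $\hat w\le w_*$ and $\|\varphi_n^*-\varphi\|_\infty\le3C_0w_*^\beta\le C\delta$. $\square$

**PROOF OF THEOREM 4.1.**

*Part* (A) *with $m\ge1$, and part* (B). Let $h$ be a dyadic number, chosen below, with $\log(1/h)\asymp\log n$. For $\mathcal C$ take $a=b$ and $\delta=h$. For $\mathcal F$ take $a=0$ and $\delta=h^\nu$. In both cases $\delta^{-\gamma}=h^{\alpha-s(1+a)}$.

Given $U$ with $w^\beta\ge\delta$, choose an admissible window as in Proposition 3.1(ii), with $\lambda\asymp h^{1+b}$. The condition $w\ge8h$ holds for large $n$ because $\beta>1$. Since $|B|\ell^d\le Ch^kw^m$, the second inequality in (11) follows.

For the first, put $H=w^mh^{-m/\beta}\ge1$ and $G=h^{-m(1-1/\beta)-db}$. Then

$$e(B)\ge c_2h^\kappa HG^{1/2},\qquad D(B)\le CHG,\qquad x_B\le C(H+\log n).$$

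As $m\ge1$ or $b>0$, the number $G$ exceeds a positive power of $n$. Consequently

$$\frac{\pi_B}{e(B)}\le\frac{C}{nh^\kappa}\Big(1+\frac{\log n}{H}\Big)^{1/2}.$$

This is at most $1/8$ if $nh^\kappa$ is a large multiple of $\sqrt{\log n}$. In part (B) with $m\ge1$, we have $H\ge h^{-(1-\nu)m/\beta}\ge\log n$, and it suffices that $nh^\kappa$ be a large constant. Lemma A.2 gives the stated rates.

*Part* (C). Let $h$ be dyadic with $nh^{\kappa'}$ a large multiple of $\log^2n$. Put $r=h^\nu$ and $\delta=4r(\log n)^{1/(2\gamma)}$. Given $U$ with $w^\beta\ge\delta$, let $U'\subset U$ be a dyadic cube of side $w/4$ at distance $w/4$ from the boundary of $U$. By Proposition 3.1(ii), a window $B_0=(U',\varphi,h,h,\lambda_0)$ with $\lambda_0\asymp h^{1+b}$ has energy at least $ch^{2\alpha+k}w^m$.

We split this energy by wavelength. With $B_1=(U',\varphi,h,h,h)$ and $\ell$ dyadic,

$$e(B_0)=e(B_1)+\sum_{\lambda_0<\ell\le h}\ \sum_{y\in B_0}\int_{Q(y,2h)}(\Pi_{\ell/2}f-\Pi_\ell f)^2 .$$

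One of these $O(\log n)$ terms is at least $ch^{2\alpha+k}w^m/\log n$. Fix its value of $\ell$, taking $\ell=h$ for the term $e(B_1)$. Put

$$t_0=\min\big(r,\ h(h/\ell)^{2s/k}\big),$$

and let $t$ be the largest dyadic number not exceeding $4t_0$. Then $4h\le t\le w^\beta$. Let $B=(U,\psi,t,\ell,\ell/2)$ be an admissible window that fits $\varphi$.

The set $B$ contains every point of $\ell\mathbb Z^d$ within $3h$ of $B_0$. For $y\in B$, the range of $P_y$ contains the range of $\Pi_{\ell/2}-\Pi_\ell$ restricted to $Q(y,2\ell)$. Moreover $e(B)\ge e(B_1)$ if $\ell=h$. So $e(B)$ is at least $4^{-d}$ times the chosen term, and

$$e(B)\ge\frac{ch^{2\alpha+k}w^m}{\log n},\qquad \frac{e(B)}{|B|\ell^{2s+d}}\ge\frac{ch^{2\alpha+k}}{t^k\ell^{2s}\log n}\ge\frac{ch^{2\alpha-2s}}{\log n}\ge c\delta^{-2\gamma}.$$

Next, $D(B)\le Cw^mt^k\ell^{-d}$ and $x_B\le Cw^mt^{-m/\beta}\log n$. Since $t^{-m/\beta}\le t^k\ell^{-d}$, we get

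$$\pi_B\le Cn^{-1}(\log n)\,w^m\,(t_0^{-\Delta}\ell^{-d})^{1/2}.$$

We claim that

$$t_0^{-\Delta}\ell^{-d}\le Cr^{-\Delta}h^{-d(1+b)}.\tag{12}$$

If $\Delta=0$ or $t_0=r$, this follows from $\ell\ge ch^{1+b}$. Otherwise $\ell=h(h/t_0)^{k/(2s)}$. The left side of (12) is then a power function of $t_0\in[h,r]$, so it suffices to check the endpoints. Recall that $1-\nu=sb/\gamma$.

At $t_0=h$ we need $(1-\nu)\Delta\le db$, which is the assumption $\gamma\ge s\Delta/d$. At $t_0=r$ we have $\ell=h^{1+bk/(2\gamma)}\ge h^{1+b}$, by the assumption $\gamma\ge k/2$. This proves (12).

By (7) and (12), $\pi_B/e(B)\le C\log^2n/(nh^{\kappa'})\le1/8$, and Lemma A.2 applies.

*Part* (A) *with $m=0$.* Here $D(B_{z,h})\le Ch^{-db}$. If $nh^\kappa\ge1$ and $x=cnh^\kappa$ with $c$ small, then $\pi(B_{z,h},x)\le c_2h^{2\alpha+d}/10$. By (4) and (5), a point with $\rho(z)\le h$ is unmarked with probability at most $4e^{-x}$, and a point with $\rho(z)\ge C_1h$ is marked with probability at most $4e^{-x}$.

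Call the scale $h$ *good* if neither error occurs among the lattice points with $\rho(z)\le5C_1h$. Modulo one, there are boundedly many such points. If the current point has $\rho\le2C_1h$ before the step at a good scale $h$, it has $\rho\le C_1h$ after it. The starting point has $\rho\le2C_1\bar h$, and all steps after scale $h$ together move the point by at most $3C_1h$. Hence, for dyadic $h\in[n^{-1/\kappa},\bar h]$,

$$\mathbb P_f(|\theta_n^*-\theta|>8C_1h)\le C\sum_{i\ge0}\exp\big(-cn(2^ih)^\kappa\big)\le C\exp(-cnh^\kappa).$$

Integrating this tail gives $\mathbb E_f|\theta_n^*-\theta|\le Cn^{-1/\kappa}$. $\square$

**PROOF OF PROPOSITION 4.3.** Put $\epsilon=\beta|\Delta|/(2k)$ and define the weights

$$p(w)=\begin{cases}(h^{1/\beta}/w)^\epsilon,&\Delta<0,\\ 1/\log(1/h),&\Delta=0,\\ (w/w_0)^\epsilon,&\Delta>0.\end{cases}$$

Let $\chi$ be smooth, equal to one on $[0,1]^m$ and zero outside $(-1,2)^m$. Set

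$$\zeta(u)=c_3\sum_wp(w)w^\beta\sum_{z\in w\mathbb Z^m}\xi_{w,z}\,\chi\Big(\frac{u-z}{w}\Big),$$

where $w$ runs over the dyadic numbers in $[h^{1/\beta}/8,w_0]$. The $\xi_{w,z}$ are uniform on $[-1,1]^k$, periodic in $z$ and otherwise independent.

Each inner sum, multiplied by $w^\beta$, has bounded Lipschitz and Hölder constants and supremum norm at most $Cw_0^\beta$. Also $\sum_wp(w)\le C$. A small constant $c_3$ therefore gives the required bounds on $\zeta$.

Fix points $u_1,\dots,u_i,u$ of the torus. Let $\delta(u)$ be the smaller of $w_0$ and the distance from $u$ to $\{u_1,\dots,u_i\}$. Suppose that $\delta=\delta(u)\ge h^{1/\beta}$. Take the dyadic $w\in(\delta/8,\delta/4]$ and $z$ with $u\in z+[0,w]^m$. The corresponding bump equals one at $u$ and vanishes at $u_1,\dots,u_i$. Given all the other coefficients, $\zeta(u_1),\dots,\zeta(u_i)$ are determined, while $\zeta(u)$ is uniform on a cube of side $2c_3p(w)w^\beta$. Thus

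$$\mathbb P\big(|\zeta(u)-g(u)|\le h\ \big|\ \zeta(u_1),\dots,\zeta(u_i)\big)\le F(\delta(u)),\tag{13}$$

where $F(\delta)=C\big(h/(p(\delta)\delta^\beta)\big)^k$ for $\delta\ge h^{1/\beta}$, and $F(\delta)=1$ otherwise.

On $[h^{1/\beta},w_0]$, the function $\delta^mF(\delta)$ is a constant multiple of

$$h^{m/\beta}(\delta/h^{1/\beta})^{\beta\Delta/2},\qquad h^k\log^k(1/h),\qquad h^kw_0^{\beta\Delta}(\delta/w_0)^{\beta\Delta/2}$$

in the three cases, respectively. Also $h^{m/\beta}\le CV$. It follows that

$$\int_{|u|\le w_0}F(|u|)\,du\le CV,\qquad F(w_0)\le CMV .$$

Therefore, uniformly in $u_1,\dots,u_i$,

$$\int_{[0,1]^m}F(\delta(u))\,du\le C_2V(M+i).\tag{14}$$

Let $Z$ be the Lebesgue measure in (6). Write $\mathbb EZ^q$ as an integral over $q$ points, and apply (13) and (14) to one point at a time. This gives

$$\mathbb EZ^q\le(C_2V)^qM(M+1)\cdots(M+q-1).$$

Multiplying by $\vartheta^q/q!$ and summing the binomial series proves (6). $\square$

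**PROOF OF THEOREM 4.4.** When we refer to $\mathcal F$ in this proof, we assume $b>0$.

*Construction.* Let $\Psi$ be a tensor product of sufficiently regular Daubechies wavelets [Daubechies (1992)]. It has $N+1$ continuous derivatives, is supported in some cube $Q(0,R)$ and is orthogonal to $\mathcal P$. The functions $\lambda^{-d/2}\Psi((\cdot-z)/\lambda)$, for $\lambda$ dyadic and $z\in\lambda\mathbb Z^d$, are orthonormal.

Put $c_*=1/(5+5A)$, and fix a dyadic $\varepsilon$ with $(R+1)\varepsilon\le c_*/4$. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^k$, $\varphi_0=\mathbf 1/2$ and $h_j=2^{-j}$. Let $h=h_J$ with $J$ large, and put

$$r=h/16\ \text{ for }\mathcal C,\qquad r=h^\nu/16\ \text{ for }\mathcal F.$$

We consider only maps $\varphi\in\Sigma$ with $\|\varphi-\varphi_0\|_\infty\le r$. Define the slabs

$$\Gamma_j(\varphi)=\{(u,v):|v-\varphi(u)-h_j\mathbf 1/2|\le h_j/4\}.$$

Each level $j\ge4$ receives a region and a wavelength $\lambda_j$ as follows.

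| Levels | Type | Region | $\lambda_j$ |
|---|---|---|---|
| $j\ge J$ | slab | $\Gamma_j(\varphi)$ | $\varepsilon2^{-\lceil(1+b)j\rceil}$ |
| $j<J$, class $\mathcal C$ | slab | $\Gamma_j(\varphi_0)$ | $\varepsilon2^{-\lceil(1+b)j\rceil}$ |
| $j<J$, class $\mathcal F$ | band | $\{\lvert v-\varphi_0\rvert\le r+h_j\}$ | $\varepsilon h_j$ |

The $\lambda_j$ are distinct dyadic numbers. The *sites* of level $j$ are the points of $\lambda_j\mathbb Z^d$ in its region, taken modulo one. They form a set $I_j(\varphi)$. For signs $\sigma_{j,z}=\pm1$, let $f=\sum_{j\ge4}f_j$, where

$$f_j(x)=K_1h_j^\alpha\sum_{z\in I_j(\varphi)}\sigma_{j,z}\Psi\Big(\frac{x-z}{\lambda_j}\Big)$$

is extended periodically. The series converges uniformly.

*Membership in the class.* The constants in this paragraph do not depend on $K$, $L$ or $K_1$. By Taylor's formula,

$$\omega_{f_j}(x,t)\le CK_1h_j^\alpha\min\big(1,(t/\lambda_j)^s\big).\tag{15}$$

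Every slab lies between the two sets $\{|v-\varphi(u)-h_j\mathbf 1/2|\le h_j/5\}$ and $\{|v-\varphi(u)-h_j\mathbf 1/2|\le h_j/3\}$. Hence a slab level is supported in $\{ch_j\le\rho\le2h_j\}$. A band level is supported in $\{\rho\le2r+2h_j\}$.

Let $x\in S$. The slab levels meeting $Q(x,t)$ have $h_j\le Ct$, so they contribute at most $CK_1t^\alpha$ to $\omega_f(x,t)$. So do the band levels, by (15) and $0<\alpha<s$. This gives the upper bound in condition (i), with constant $CK_1$.

Now let $\rho=\rho(x)>0$ and $t\le\rho/2$. The slab levels meeting $Q(x,t)$ have $h_j\ge\rho/4$. They contribute at most

$$CK_1t^s\sum_{h_j\ge\rho/4}h_j^{-\gamma}\le CK_1t^s\rho^{-\gamma}.$$

If $\rho\ge8r$, the band levels meeting the cube have $h_j\ge\rho/8$ and contribute at most $CK_1t^s\rho^{\alpha-s}$. If $\rho<8r$, all band levels together contribute at most $CK_1t^sh^{\alpha-s}=CK_1t^s(16r)^{-\gamma}$. Both quantities are at most $CK_1t^s\rho^{-\gamma}$, which gives condition (ii).

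For the lower bounds, let $x\in S$ and $t\le1/8$, and choose $j$ with $t/4<h_j\le t/2$. Put $x^*=x+(0,h_j\mathbf 1/2)$. The region of level $j$ contains $Q(x^*,c_*h_j)$. This cube holds at least $c(h_j/\lambda_j)^d$ sites, whose wavelets are supported in $Q(x,t)$. Bessel's inequality and the vanishing moments give $\omega_f(x,t)\ge cK_1t^\alpha$.

For the class $\mathcal C$, let also $y\in Q(x^*,c_*h_j/2)$. The point of $\lambda_j\mathbb Z^d$ nearest to $y$ is a site, and its wavelet is supported in $Q(y,t^{1+b})$. Since $\lambda_j\asymp t^{1+b}$, we get $\omega_f(y,t^{1+b})\ge cK_1t^\alpha$. This gives condition (iii), with constant $cK_1$.

We take $K_1$ to be a large multiple of $K$. Then $f$ belongs to the class, for all signs, as soon as $L/K$ is large enough.

*Likelihood ratios.* Take $\sigma_{j,z}=1$ for $j<J$, and independent uniform signs for $j\ge J$. Let $\mathbb Q_\varphi$ be the resulting mixture law of $Y$. Let $\mathbb Q_*$ be the law of $Y$ under the signal $\sum_{j<J}f_j$, which does not depend on $\varphi$. Put $\mu_j^2=nK_1^2h_j^{2\alpha}\lambda_j^d$. Then

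$$\mathcal L_\varphi=\frac{d\mathbb Q_\varphi}{d\mathbb Q_*}=\prod_{j\ge J}\ \prod_{z\in I_j(\varphi)}e^{-\mu_j^2/2}\cosh(\mu_jX_{j,z}),$$

where the normalized empirical wavelet coefficients $X_{j,z}$ are independent standard normal variables under $\mathbb Q_*$. Each factor has mean one and second moment $\cosh\mu_j^2\le e^{\mu_j^4/2}$. Hence

$$\mathbb E_*\mathcal L_\varphi\mathcal L_{\varphi'}\le\exp\Big(\sum_{j\ge J}\mu_j^4\,|I_j(\varphi)\cap I_j(\varphi')|\Big).\tag{16}$$

The Kullback–Leibler divergence between $\mathcal N(0,1)$ and the equal mixture of $\mathcal N(\pm\mu,1)$ is at most $\mu^4/2$ in either direction. One direction follows from the second moment above, and the other from $\log\cosh y\ge y^2/2-y^4/12$. Therefore

$$\mathrm{KL}(\mathbb Q_\varphi,\mathbb Q_{\varphi'})\le\sum_{j\ge J}\mu_j^4\,|I_j(\varphi)\,\triangle\,I_j(\varphi')|.\tag{17}$$

For $j\ge J$, there are at most $C(h_j/\lambda_j)^k$ sites above each $u\in\lambda_j\mathbb Z^m$. By (7),

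$$\sum_{j\ge J}\mu_j^4h_j^k\lambda_j^{-d}\le C\Theta,\qquad\text{where }\Theta=n^2h^{2\kappa-m/\beta}.\tag{18}$$

We use two standard reductions to testing [Tsybakov (2009), Chapter 2]. Suppose that several mixture laws are carried by sets of maps at mutual distance at least $cr$. Then the minimax risk is at least a constant times $r$ in each of these cases:

- There are two mixtures, at total variation distance at most $1/2$ (Le Cam).
- There are $q\ge16$ mixtures, each with divergence at most $\frac14\log q$ from one common law (Fano).

*The class $\mathcal C$, $m=0$.* Take the points $\varphi_0$ and $\varphi_0+r\mathbf 1$. By (17) and (18), the divergence is at most $Cn^2h^{2\kappa}$. Choose $h$ to be a small multiple of $n^{-1/\kappa}$, and apply Pinsker's inequality and Le Cam's bound.

*The class $\mathcal F$, $m=0$.* Let $\theta$ be uniform on the points of $h\mathbb Z^d$ in one of the two cubes $Q(\varphi_0\pm r\mathbf 1/2,r/4)$. Each cube contains at least $ch^{-d(1-\nu)}$ such points. Distinct points have disjoint sets $I_j$ for every $j\ge J$. By (16) and (18), the chi-square divergence of either mixture from $\mathbb Q_*$ is at most

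$$Ch^{d(1-\nu)}\exp(Cn^2h^{2\kappa}).$$

This tends to zero when $n^2h^{2\kappa}$ is a small multiple of $\log n$. Le Cam's bound gives the rate $r\asymp(\sqrt{\log n}/n)^{\nu/\kappa}$.

*Bumps for $m\ge1$.* Let $w_0$ be the largest dyadic number with $w_0^\beta\le r$, and put $M=w_0^{-m}$. Let $g_1,\dots,g_M$ be rescaled copies of one smooth $\mathbb R^k$-valued bump, supported in the $M$ dyadic cubes of side $w_0$, with $\|g_i\|_\infty=c_0w_0^\beta$. Fix $c_0\le1/2$ so small that the sum of any subset of them has Lipschitz and Hölder constants at most $A/2$.

*The class $\mathcal C$, $m\ge1$.* The maps $\varphi_0+g_i$ are at mutual distance at least $cr$. By (17) and (18),

$$\mathrm{KL}(\mathbb Q_{\varphi_0+g_i},\mathbb Q_{\varphi_0})\le C\Theta w_0^m\le Cn^2h^{2\kappa}.$$

This is at most $\frac14\log M$ when $n^2h^{2\kappa}$ is a small multiple of $\log n$. Fano's bound gives the rate $(\sqrt{\log n}/n)^{1/\kappa}$.

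*The class $\mathcal F$, $m\ge1$.* Since $\nu<1$, we have $h\le w_0^\beta$ for large $J$. Let $\zeta$ be given by Proposition 4.3. For $\tau\in\{0,1\}^M$, let $\bar{\mathbb Q}_\tau$ be the average of $\mathbb Q_\varphi$ over

$$\varphi=\varphi_0+\sum_i\tau_ig_i+\zeta .$$

These maps belong to $\Sigma$ and lie within $r$ of $\varphi_0$. Maps with different $\tau$ are at distance at least $c_0w_0^\beta/2\ge cr$, whatever the values of $\zeta$.

Let $\varphi,\varphi'$ have the same $\tau$ and independent random parts $\zeta,\zeta'$. If $(u,v)\in I_j(\varphi)\cap I_j(\varphi')$ with $j\ge J$, then $|\zeta(u)-\zeta'(u)|\le h/2$. By the Lipschitz bound, $|\zeta-\zeta'|\le h$ on the cube of side $\lambda_j$ centred at $u$. Hence

$$|I_j(\varphi)\cap I_j(\varphi')|\le Ch_j^k\lambda_j^{-d}\,\mathrm{Leb}\{|\zeta-\zeta'|\le h\}.$$

Combine this with (16) and (18), and apply (6) conditionally on $\zeta'$. If $\Theta V$ is small, we obtain

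$$\mathrm{KL}(\bar{\mathbb Q}_\tau,\mathbb Q_*)\le\log\mathbb E_{\zeta,\zeta'}\mathbb E_*\mathcal L_\varphi\mathcal L_{\varphi'}\le-M\log(1-C\Theta V).$$

For $\Theta V$ below a small constant, the right side is at most $\frac14\log2^M$. Fano's bound then gives $R_n(\mathcal F)\ge ch^\nu$. Finally,

$$\Theta V\asymp\begin{cases}n^2h^{2\kappa},&\Delta<0,\\ n^2h^{2\kappa}\log^{k+1}(1/h),&\Delta=0,\\ n^2h^{2\kappa'},&\Delta>0.\end{cases}$$

Choosing $h$ so that $\Theta V$ is of the order of that small constant proves the remaining lower bounds in (B) and (C). $\square$

**PROOF OF THEOREM 5.1.** For the lower bound, take $\varphi=\mathbf 1/2+\zeta$, with $\zeta$ given by Proposition 4.3 for $w_0=1/4$, $c_0=1/2$ and $2h$ in place of $h$. Then $M$ is constant and $V\asymp\Lambda_h^{-2}$. The intersection of two tubes has volume at most $(2h)^k\,\mathrm{Leb}\{|\zeta-\zeta'|\le2h\}$. Under $f=0$, the second moment of the averaged likelihood ratio is therefore at most

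$$\mathbb E\exp\big(\Lambda^2\,\mathrm{Leb}\{|\zeta-\zeta'|\le2h\}\big)\le(1-C\Lambda^2/\Lambda_h^2)^{-M}.$$

If $\Lambda/\Lambda_h\to0$, this tends to one, so the total variation distance between the null law and the mixture tends to zero.

For the upper bound, suppose first that $\Delta>0$. The statistic $\sqrt n\,Y(1)$ is normal with variance one. Its mean is zero under the null hypothesis and $\Lambda(2h)^{k/2}\asymp\Lambda/\Lambda_h$ under every alternative. We reject above half this mean.

If $\Delta<0$, consider the statistics $\sqrt n\,(4h)^{-k/2}Y(\mathbf 1_{\mathcal T(\psi,2h)})$ for $\psi\in\mathcal N([0,1)^m,h)$. Under the null hypothesis they are standard normal, and by Lemma A.1(i) their maximum is $O_P(\Lambda_h)$. Under any alternative, one of them has mean $2^{-k/2}\Lambda$. We reject when the maximum exceeds half this value. In both cases the errors tend to zero if $\Lambda/\Lambda_h\to\infty$. $\square$
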